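# From the Wardrop equilibrium to the Best-case Boundedly Rational User Equilibrium: When must traffic get worse first?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that advises boundedly rational travelers would like to move traffic from the Wardrop equilibrium to the best Boundedly Rational User Equilibrium (BRUE). We ask whether this can be done gradually, through BRUEs only, without the total travel time ever exceeding its initial value. For acyclic networks with affine latencies and any number of origin-destination (OD) pairs, we prove a dichotomy. If the network satisfies a combinatorial condition, which we call cross-freeness, a straight-line transition always works. Every other acyclic network has instances in which all transitions incur almost the entire loss of the worst BRUE. For convex latencies, on acyclic networks with one OD pair whose travelers may have different indifference bands, we prove a similar dichotomy. There the favorable networks are the series compositions of extension-parallel networks. For a given affine instance with OD-dependent bands, deciding whether a temporary loss can be avoided is PSPACE-complete.

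*Keywords:* Bounded rationality; Static traffic assignment; Indifference band; Route advice; Network topology

## 1. Introduction

In a Boundedly Rational User Equilibrium (BRUE), travelers accept any route whose travel time is within an *indifference band* of the shortest one (Mahmassani and Chang, 1987). Many traffic states satisfy this condition, and they differ in total travel time. Eikenbroek et al. (2018) analyze the two extremes, the Best-case and the Worst-case BRUE. They observe that the best case is a meaningful target for an authority whose route advice is followed. In a separate result, they prove that the set of BRUEs is connected.

*The transition problem.*

Taken together, these observations raise a question. Suppose that traffic is in Wardrop equilibrium and that the authority changes its advice gradually. Each intermediate state must be a BRUE, or travelers will reject the advice. Can the authority reach the Best-case BRUE without first making traffic worse?

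If advice were always obeyed, the answer would be yes, because total travel time is convex. Under bounded rationality, however, a useful route may become acceptable only after its competitor has been congested. We call an unavoidable temporary increase in total travel time a *barrier*.

*Networks with and without barriers.*

Our main result, Theorem 10, classifies acyclic networks in two settings.

- With affine latencies and any number of OD pairs, barriers are impossible exactly in the *cross-free* networks of Definition 3. These are also exactly the networks in which the BRUE link flows always form a star-shaped set around the Wardrop flow.
- With convex latencies and one OD pair, whose travelers may have different bands, barriers are impossible exactly in series compositions of extension-parallel networks.

In both settings there is no intermediate class. If a network admits a barrier at all, it admits barriers that are arbitrarily close, in relative terms, to the loss in the Worst-case BRUE.

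Barriers are distinct from Braess's paradox. With affine latencies, the directed Braess network never has a barrier, whereas a series-parallel network with five links can have one.

*Recognizing a barrier.*

Few real networks belong to the favorable classes, so one would like to test individual instances. Theorem 11 shows that this is PSPACE-complete for acyclic networks with affine latencies and OD-dependent bands.

*Related literature.*

Lou et al. (2010) showed that the BRUE set can be nonconvex, and Di et al. (2013) described it as a union of polyhedra for affine latencies. The closest results to ours are the connectedness theorems of Di et al. (2015), for affine latencies, and Eikenbroek et al. (2018), for convex latencies. They do not control the total travel time between two equilibria. Kleer and Schäfer (2017), Takalloo and Kwon (2020), and Cheng and Jiang (2026) bound the cost of approximate equilibria relative to the Wardrop cost, and Jahn et al. (2005) compute route advice under user constraints. These studies concern the final state. Guo (2013) steers boundedly rational traffic with sequences of tolls, and Ye and Yang (2017) study adjustment processes that approach the BRUE set. To our knowledge, the performance of transitions within that set has not been studied.

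Our classification follows the tradition of characterizing the networks that exclude a paradox (Milchtaich, 2006; Chen et al., 2016; Chen et al., 2026). The favorable class for convex latencies is the directed version of the class that excludes the informational Braess paradox (Acemoglu et al., 2018). The class for affine latencies is strictly larger.

Section 2 formulates the problem and Section 3 develops the graph theory. Section 4 proves the classification and Section 5 the complexity result. Section 6 exhibits a barrier in the example network of Eikenbroek et al. (2018).

## 2. Problem formulation

### 2.1. Static traffic assignment and the BRUE

A *network* is a directed graph $G=(V,E)$, possibly with parallel links, together with a set of OD pairs. The *routes* of an OD pair are all simple paths from its origin to its destination. We assume that there is at least one.

An *instance* specifies link latencies and a finite set $\mathcal K$ of commodities, at least one per OD pair. Commodity $k$ has route set $\mathcal P_k$, demand $d_k>0$ and band $\varepsilon_k\ge0$. Commodities with the same OD pair represent travelers with different bands, and their route sets are treated as disjoint copies. A *flow* $(f,x)$ consists of nonnegative route flows $f$ that meet the demands and the induced link flows $x$.

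**Assumption 1.** Each latency $l_e(x_e)$ is nonnegative, continuous, convex and strictly increasing.

An instance is *affine* if, in addition, all latencies are affine. The total travel time $s(x)=\sum_e x_el_e(x_e)$ is convex under Assumption 1.

For link times $u\in\mathbb R^{E}$, write $u(p)=\sum_{e\in p}u_e$. The *excess* of a route $p\in\mathcal P_k$ is

$$\xi_p(u)=u(p)-\min_{q\in\mathcal P_k}u(q).$$

It is a convex function of $u$.

**Definition 1 (BRUE).** A flow $(f,x)$ is a BRUE if $\xi_p(l(x))\le\varepsilon_k$ whenever $p\in\mathcal P_k$ and $f_p>0$. It is a Wardrop equilibrium if all these excesses are zero.

Let $\mathcal F^x$ be the compact set of BRUE link flows, and let $x^0$ be the unique Wardrop link flow. We write

$$s^0=s(x^0),\qquad v=\min_{x\in\mathcal F^x}s(x),\qquad w=\max_{x\in\mathcal F^x}s(x).$$

A BRUE with total travel time $v$ is a Best-case BRUE.

### 2.2. Transitions and barriers

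**Definition 2 (Transition).** A transition to $x^1\in\mathcal F^x$ is a continuous curve $(x^t)_{t\in[0,1]}$ in $\mathcal F^x$ from $x^0$ to $x^1$. Let

$$h=\inf\ \max_{t\in[0,1]}s(x^t),$$

where the infimum is over all transitions to all Best-case BRUEs. The instance has a *barrier* if $h>s^0$.

We first show that transitions exist. For $\rho\ge0$, consider the lower-level problem

$$\min_{(f,x)}\ \sum_e\int_0^{x_e}l_e(\omega)\,d\omega-\rho^Tf \tag{1}$$

over all flows. Its optimal link flow $X(\rho)$ is unique and continuous in $\rho$. It belongs to $\mathcal F^x$ if $\rho_p\le\varepsilon_k$ for all $k$ and $p\in\mathcal P_k$ (Di et al., 2013; Eikenbroek et al., 2018, Proposition 1, Lemma 2 and Theorem 5).

**Proposition 1.** *The set $\mathcal F^x$ is contractible. In particular, there is a transition to each of its points.*

**Proof.** Put $\rho_p(x)=\min\{\varepsilon_k,\xi_p(l(x))\}$ for $p\in\mathcal P_k$. If $(f,x)$ is a BRUE, every used route minimizes travel time minus $\rho_p(x)$ within its commodity. These are the optimality conditions of (1), so $x=X(\rho(x))$. Hence $(x,t)\mapsto X(t\rho(x))$ is a homotopy in $\mathcal F^x$ from the constant map $x^0$ to the identity. □

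Thus $v\le s^0\le h\le w$. The question is where $h$ lies between $s^0$ and $w$.

## 3. Network structure

Throughout this section, the network is acyclic.

### 3.1. Blocks

The nodes that lie on all routes of an OD pair occur in a fixed order. The paths between two consecutive such nodes form a subnetwork, called a *block*. We call these paths its *segments*. A route is an arbitrary concatenation of one segment from each block. Its excess is the sum of the excesses of its segments, each measured against a shortest segment of the same block.

A block is *trivial* if it is a single link. In a nontrivial block, every link and every interior node is avoided by some segment. A link is *private* if it lies on exactly one segment of the block.

Two links of a block *overlap* if some segment contains both, some contains only the first, and some contains only the second. They *cross* if, in addition, some segment contains neither.

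**Definition 3.** An acyclic network is *cross-free* if

- (C1) no two links of a block cross, and
- (C2) any two nontrivial blocks of different OD pairs are equal or have no link in common.

An acyclic network with one OD pair is *laminar* if no two links of a block overlap.

The terms are borrowed from set families (Edmonds and Giles, 1977). Conditions like (C2) also appear in work on Braess's paradox (Chen et al., 2016). Blocks without overlapping links are the extension-parallel ones (Holzman and Law-yone, 2003), so laminar networks are series compositions of extension-parallel networks. Our proofs use only Definition 3.

Every laminar network is cross-free. The directed Braess network has only three routes and is therefore cross-free, but it is not laminar.

### 3.2. Three configurations

Mark some distinct links and *close* some unmarked links. A route is *open* if it avoids the closed links. Its *pattern* is the set of marked links on it.

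**Definition 4.** A network *contains configuration* I, II or III if links can be marked and closed so that the patterns of the open routes are exactly as follows.

- I: $A$ and $B$ for a first OD pair; $A$, $Z$ and possibly $B$ for a second.
- II: $AC$, $AD$, $BC$, $Z$ and possibly $BD$ for some OD pair.
- III: $AD$, $ACZ$ and $BZ$ for some OD pair.

Configuration III is modeled on the Braess network. Configuration II is modeled on two pairs of parallel links in series with a bypass, a network also used by Acemoglu et al. (2018).

**Lemma 2.** *If a segment of a nontrivial block has no private link, then the block has two crossing links and the network contains configuration II.*

**Proof.** We work within the block. Take the first node of the segment that can be reached from the start by at least two paths. This node has at least two entering links. The segment enters it by a link that is not private, so it also has at least two paths to the end.

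Among all nodes with these two properties, let $i$ be last in a topological order. Walk from $i$ to the first node $j$ with at least two leaving links; possibly $j=i$. By the choice of $i$, each node after $i$ on this walk has one entering link. Hence a segment visits $i$ if and only if it visits $j$. Let $A,B$ be two links entering $i$, and let $C,D$ be two links leaving $j$.

Let $U$ be the set of nodes other than $i$ from which $i$ can be reached. No link enters $U$, so each segment leaves $U$ exactly once. It visits $i$ precisely when it leaves $U$ through a link into $i$. Some segment avoids $i$; let $Z$ be the link through which it leaves $U$.

Close all unmarked links that leave $U$ or $j$. The open patterns are $AC,AD,BC,BD,Z$. In particular, $A$ and $C$ cross. □

**Lemma 3.** *An acyclic network that is not cross-free contains configuration I or II. An acyclic network with one OD pair that is not laminar contains configuration II or III.*

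**Proof.** Consider a block with crossing or overlapping links. By Lemma 2, we may assume that all its segments have private links. We can then retain any chosen segments by closing a private link of every other segment.

If $A$ and $C$ cross, retain four segments that witness this. Let $D$, $B$ and $Z$ be private links of those containing only $A$, only $C$ and neither, respectively. This gives configuration II.

If $A$ and $Z$ overlap, retain three witnessing segments. Let $D$, $C$ and $B$ be private links of those containing only $A$, both, and only $Z$, respectively. This gives configuration III.

Finally, suppose that (C2) fails. Then there are nontrivial blocks $\mathcal B\not\subseteq\mathcal B'$ with a common link. Number the nodes of $G$ topologically, and let $K_i$ be the set of links from a node numbered at most $i$ to a node numbered above $i$. The nonempty sets $K_i\cap\mathcal B$ cover $\mathcal B$. Consecutive ones intersect, because each node numbered strictly between the ends of $\mathcal B$ is avoided by some segment.

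It follows that some $K_i$ contains links $A\in\mathcal B\cap\mathcal B'$ and $Z\in\mathcal B\setminus\mathcal B'$. Every route of either OD pair has exactly one link in $K_i$, and this link belongs to the respective block. A segment of $\mathcal B'$ that avoids $A$ supplies a third link $B\in K_i$. Closing the rest of $K_i$ gives configuration I. □

## 4. Analysis of the transition problem

### 4.1. Networks without barriers

If no links of a block cross, any change of flow in it can be carried out so that no link is both entered and left by travelers.

**Lemma 4.** *In a block without crossing links, let $g^0,g^1$ be segment flows with the same total and with link flows $y^0,y^1$. There are numbers $\mu(q,p)\ge0$ with $\sum_p\mu(q,p)=g^0_q$ and $\sum_q\mu(q,p)=g^1_p$ such that $\mu(q,p)>0$ implies*

$$y^1_e\ge y^0_e\quad(e\in p\setminus q),\qquad y^1_e\le y^0_e\quad(e\in q\setminus p).$$

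**Proof.** Among all $\mu\ge0$ with these marginals, choose one minimizing $\sum\mu(q,p)\,|p\triangle q|$. Suppose that pairs $(q,p)$ and $(q',p')$ have positive mass, and that a link $e$ lies in both $p\setminus q$ and $q'\setminus p'$. Shift a small equal mass from these pairs to $(q,p')$ and $(q',p)$.

Per unit shifted, the contribution of $e$ to the objective falls from 2 to 0. The contribution of any other link $e'$ keeps its parity, so it can rise only from 0 to 2. This requires $e'$ to lie on both segments of one original pair and on neither segment of the other. Each original pair has exactly one segment containing $e$, so $e$ and $e'$ would cross. The shift therefore lowers the objective, a contradiction.

Thus no link is both entered and left, which gives the inequalities. □

**Lemma 5.** *Let the network be cross-free, let $(f^1,x^1)$ be a BRUE, and put $u^t=(1-t)l(x^0)+t\,l(x^1)$. There is a Wardrop equilibrium $(f^0,x^0)$ such that every route $p\in\mathcal P_k$ used by $f^0$ or $f^1$ satisfies*

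$$\xi_p(u^t)\le\varepsilon_k\qquad\text{for all }t\in[0,1].$$

**Proof.** Fix any Wardrop equilibrium. For a nontrivial block, let $g^0$ and $g^1$ be the total segment flows, in that equilibrium and in $f^1$, of the commodities that have this block. By (C2), every other commodity puts a constant flow on each link of the block. Hence the inequalities of Lemma 4 hold for $x^0$ and $x^1$.

Suppose that $\mu(q,p)>0$. Then $q$ is a shortest segment under $u^0$. Since the latencies are increasing,

$$u^1(p)-u^1(q)\ \ge\ u^0(p)-u^0(q)\ =\ \xi_p(u^0)\ \ge\ 0.$$

Therefore $\xi_p(u^0)\le\xi_p(u^1)$, and $u^t(q)\le u^t(p)$ for all $t$. By convexity of the excess,

$$\xi_q(u^t)\le\xi_p(u^t)\le\xi_p(u^1). \tag{2}$$

Construct $f^0$ from $f^1$ as follows. Independently in each nontrivial block, replace segment $p$ by segment $q$ for a fraction $\mu(q,p)/g^1_p$ of the travelers on $p$. The resulting link flow is $x^0$. Only shortest segments are used, so this is a Wardrop equilibrium.

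Now sum (2) over the blocks of a traveler's route. Under $u^t$, both her routes have excess at most that of her route in $f^1$ under $u^1$. The latter is within her band. □

**Proposition 6.** *In an affine instance on a cross-free network, the line segment from $x^0$ to any $x^1\in\mathcal F^x$ lies in $\mathcal F^x$. If $x^1$ is a Best-case BRUE, then $s$ is nonincreasing along it.*

**Proof.** Take $f^0$ from Lemma 5 and put $(f^t,x^t)=(1-t)(f^0,x^0)+t(f^1,x^1)$. Since $l(x^t)=u^t$, this flow is a BRUE. If $x^1$ is a best case, the convex function $t\mapsto s(x^t)$ is minimal at $t=1$ and hence nonincreasing. □

For convex latencies we only have $l(x^t)\le u^t$. Some routes may then be too fast, which makes others unacceptable. We repair the straight line by letting travelers leave the advised segment for a shortest one.

**Proposition 7.** *Let the network be laminar and let Assumption 1 hold. For every $x^1\in\mathcal F^x$ there is a transition $(\hat x^t)$ to $x^1$ with*

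$$s(\hat x^t)\le(1-t)s^0+t\,s(x^1).$$

**Proof.** Define $u^t$ and $(f^t,x^t)$ as above. In a nontrivial block, let $g^t$ be the segment flows of $f^t$, and put $\rho_r=\xi_r(u^t)$ for each segment $r$. Over all segment flows $g$ with the same total, solve

$$\min_g\ \sum_e\int_0^{x_e(g)}l_e(\omega)\,d\omega+\sum_r\rho_r\,(g^t_r-g_r)^+. \tag{3}$$

By Lemma 2 every segment has a private link, so the objective is strictly convex. It is also jointly continuous in $g$ and $t$. The solution $\hat g^t$ is therefore unique and continuous in $t$. Solving (3) in every nontrivial block defines $\hat x^t$.

Let $c_r$ be the travel time of segment $r$ at $\hat x^t$. The optimality conditions provide $\lambda\in\mathbb R$ and $\sigma_r\in[0,\rho_r]$ such that

$$\begin{aligned}
&c_r\ge\lambda+\sigma_r,\quad\text{with equality if }\hat g^t_r>0,\\
&\sigma_r=\rho_r\ \text{ if }\hat g^t_r<g^t_r,\qquad \sigma_r=0\ \text{ if }\hat g^t_r>g^t_r.
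\end{aligned}\tag{4}$$

For $t\in\{0,1\}$ we have $u^t=l(x^t)$, so $g^t$ satisfies (4) with $\sigma=\rho$. The curve thus has the required endpoints.

*(Feasibility.)* Starting from $f^t$, move travelers in each block from segments with $\hat g^t_r<g^t_r$ to segments with $\hat g^t_r>g^t_r$, until the segment flows are $\hat g^t$. By (4), all segments take at least $\lambda$. A traveler who moves needs exactly $\lambda$, and one who stays on $r$ needs at most $\lambda+\rho_r$. Summing over the blocks and applying Lemma 5 shows that the result is a BRUE.

*(Travel time.)* We claim that a traveler assigned to segment $r$ by $f^t$ ends up spending at most $u^t(r)$ in that block. If $\hat g^t=g^t$, this follows from $l(x^t)\le u^t$.

Otherwise, there is a segment $q$ with

$$\hat g^t_q<g^t_q\qquad\text{and}\qquad \hat x^t_e\le x^t_e\ \text{ for all }e\in q. \tag{5}$$

This property is known (Milchtaich, 2006), and we recall the argument. The sets of segments through the individual links, together with the singletons and the full set, are pairwise nested or disjoint. They form a tree in which each non-singleton set is partitioned by its children. Call a set *good* if $\hat g^t$ and $g^t$ differ on it and its total under $\hat g^t$ is at most its total under $g^t$. The full set is good, and each good non-singleton set has a good child. Descending to a singleton gives (5).

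By (4) and (5),

$$\lambda\le c_q-\rho_q\le u^t(q)-\rho_q=\min_{r'}u^t(r').$$

Hence $\lambda+\rho_r\le u^t(r)$ for every $r$, which proves the claim. Travel times in trivial blocks are constant. Summing over all travelers gives

$$s(\hat x^t)\le(x^t)^Tu^t=(1-t)s^0+t\,s(x^1)-t(1-t)(x^1-x^0)^T\big(l(x^1)-l(x^0)\big).$$

The last inner product is nonnegative. □

**Remark 1.** At $t=0$, Lemma 5 says that in a cross-free network every route used in any BRUE is already acceptable at the Wardrop equilibrium. One Wardrop computation then identifies a sufficient route set for the branch and bilevel formulations of Eikenbroek et al. (2018).

### 4.2. Networks with barriers

The three configurations produce a barrier in the same way. A heavily used link $Z$ is worth relieving, but any noticeable relief requires an additional delay on a steep link $A$.

We first construct *degenerate* instances, in which latencies need only be nondecreasing and OD pairs outside the configuration have no demand. Fix $0<\delta\le1/20$, put $W=6/\delta$, and measure the relief of $Z$ by $\theta=W-x_Z$.

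**Lemma 8.** *A network containing one of the three configurations has a degenerate instance in which all Wardrop equilibria have $\theta=0$ and the same total travel time $s^0$, and in which:*

1. *every BRUE has $s\le s^0+1+12\delta$;*
2. *every BRUE with $\theta\le\delta/W$ has $s\ge s^0-3$;*
3. *every BRUE with $\theta=\delta/W$ has $s\ge s^0+1-15\delta$;*
4. *some BRUE, with the excesses of all used routes strictly below the bands, has $s\le s^0-4$.*

*For I and II the latencies are affine, with one commodity for each OD pair involved. For III they are convex, with two commodities.*

**Proof.** Give unmarked open links latency zero. Give closed links a constant latency so large that routes through them are never acceptable. Put $\gamma=2-3\delta$ and $Y=1-2\delta$. For large $M$, use the following data.

| | I | II | III |
|---|---|---|---|
| $l_A(x)$ | $Mx$ | $Mx$ | $Mx$ |
| $l_B(x)$ | $M+\gamma$ | $M+\gamma$ | $M+Y$ |
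| $l_C(x)$ | | $Mx/(2\delta)$ | $(Y+M(x-2\delta))^+$ |
| $l_D(x)$ | | $M$ | $W+Y$ |
| $l_Z(x)$ | $M+x-W$ | $2M+x-W$ | $x$ |
| Demands | $1,\ W$ | $W+1$ | $1,\ W-2\delta$ |
| Bands | $1,\ 1$ | $1$ | $1,\ \delta$ |

Let $a=l_A(x_A)-l_A(1)$ and $c=l_C(x_C)-l_C(2\delta)$. After subtracting a common constant in each configuration, the route times are:

- I: $a$ for $A$; $\gamma$ for $B$; $-\theta$ for $Z$.
- II: $a+c$ for $AC$; $a$ for $AD$; $\gamma+c$ for $BC$; $\gamma$ for $BD$; $-\theta$ for $Z$.
- III: $a$ for $AD$; $a+c-\theta$ for $ACZ$; $-\theta$ for $BZ$.

In each case there is a Wardrop flow $x^0$ with $x^0_A=1$, $x^0_Z=W$ and, in II and III, $x^0_C=2\delta$. Every BRUE satisfies $l(x)^T(x-x^0)\le d^T\varepsilon$, while $l(x^0)^T(x-x^0)\ge0$. Hence

$$\sum_e\big(l_e(x_e)-l_e(x^0_e)\big)(x_e-x^0_e)\le d^T\varepsilon. \tag{6}$$

All terms are nonnegative. With $\varepsilon=0$, this shows that all Wardrop equilibria have the same link times, and thus the same $\theta$ and $s$.

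Below, $o(1)$ refers to $M\to\infty$ with $\delta$ fixed, uniformly over all BRUEs. By (6), $x_A=1+o(1)$ and $x_C\le2\delta+o(1)$. We claim that for large $M$ every BRUE satisfies

$$-o(1)\le\theta\le3\delta,\qquad -2\le a\le1+o(1),\qquad |c|\le2, \tag{7}$$

$$\theta=\delta/W\ \Longrightarrow\ a\ge1-3\delta. \tag{8}$$

*(Configurations I and II.)* Flow conservation gives $\theta=x_B+x_A-1=x_B+o(1)$.

Suppose that $a>0$. In I we have $x_A>1$, so the second commodity uses $A$. In II, pattern $AD$ is always used, since $x_A>x_C$. In both cases, comparison with $Z$ gives $a\le1-\theta$. Thus $a\le1+o(1)$.

If $x_B>0$, compare a used pattern containing $B$ with the pattern that has $A$ in its place. This gives $\gamma-a\le1$, so $a\ge1-3\delta$ and $\theta\le3\delta$. If $x_B=0$, then $\theta=o(1)$. This proves (8) and the bounds on $\theta$. In particular, $Z$ is used, so $a\ge-1-\theta\ge-2$.

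In II, comparing $AD$ with $AC$ gives $c\ge-1$. If $c>0$, some route through $C$ is used, and its time is at least $a+c$ because $\gamma>a$. Comparison with $AD$ gives $c\le1$.

*(Configuration III.)* Flow conservation gives $x_D=1-2\delta+\theta$ and $x_C=2\delta-\theta+o(1)$. The bounds on $\theta$ follow from $0\le x_C\le2\delta+o(1)$. Pattern $AD$ is used, so $a\le1-\theta$.

The demand of the commodity with band $\delta$ exceeds $x_A$, so that commodity uses $BZ$. Therefore

$$a\ge-\theta-\delta\ge-4\delta,\qquad a+c\ge-\delta.$$

We always have $c\ge-Y$. If $c>0$, then $ACZ$ is used and $a+c\le1$. This proves (7). If $\theta=\delta/W$, then $l_C(x_C)=0$ for large $M$. Thus $c=-Y$ and $a\ge Y-\delta$, which is (8).

*(Total travel time.)* We have

$$s-s^0=ax_A+cx_C+\gamma x_B-\theta(W-\theta),$$

where $cx_C$ is absent in I and $\gamma x_B$ is absent in III. Where they occur, $|cx_C|\le4\delta+o(1)$ and $0\le\gamma x_B\le6\delta+o(1)$. Also $\theta^2\le\delta/2$. For large $M$, therefore,

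$$|s-s^0-a+W\theta|\le11\delta. \tag{9}$$

Statements 1–3 follow from (7)–(9).

For statement 4, choose $x_A$ and $x_Z$ so that $a=1-2\delta$ and $\theta=\delta$.

- In I, let the first commodity carry the flow $x_B=\delta-a/M$.
- In II, put this flow on $BC$, and split $x_A$ between $AC$ and $AD$ so that $c=-(1-\delta)$. This is possible because the required $x_C$ is $2\delta+o(1)$.
- In III, let the commodity with band 1 carry the flow $1-\delta$ on $AD$. Here $x_C=\delta+o(1)$, so $c=-Y=-a$, and the other two patterns are shortest.

Travelers with band 1 then have excess at most $1-\delta$, and those with band $\delta$ have excess zero. By (9), $s-s^0\le-5+9\delta\le-4$. □

**Proposition 9.** *Suppose that a network contains one of the three configurations. For every $\kappa\in(0,1)$ it has an instance satisfying Assumption 1 with*

$$h-s^0\ \ge\ \kappa\,(w-s^0)\ >\ 0. \tag{10}$$

*For I and II, the instance is affine and has one commodity per OD pair. For III, one OD pair has two commodities.*

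**Proof.** In the instance of Lemma 8, add $\eta x_e$ to every latency. Give each remaining OD pair a commodity with demand $\eta$ and a band exceeding all possible route times. Let $\eta\downarrow0$.

Every limit point of BRUEs of these instances is a BRUE of the degenerate instance, because a route with positive limiting flow is eventually used. The same holds for Wardrop equilibria. By compactness, the Wardrop value converges, the Wardrop flow has $\theta\to0$, and statements 1–3 remain valid up to errors that vanish with $\eta$. The flow in statement 4, with the new commodities routed arbitrarily, remains a BRUE for small $\eta$.

By statements 2 and 4, every Best-case BRUE then has $\theta>\delta/W$. Every transition to it passes through a BRUE with $\theta=\delta/W$. Statements 1 and 3 give $h>s^0$ and

$$\liminf_{\eta\downarrow0}\frac{h-s^0}{w-s^0}\ge\frac{1-15\delta}{1+12\delta}.$$

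Choose $\delta$ so that the right-hand side exceeds $\kappa$. □

### 4.3. The classification

We can now state the main result.

**Theorem 10.** *Let the network be acyclic, and let all instances satisfy Assumption 1.*

*(a) If the network is cross-free, then $h=s^0$ in every affine instance. Otherwise, for every $\kappa\in(0,1)$, some affine instance with one commodity per OD pair satisfies (10).*

*(b) Suppose that there is one OD pair. If the network is laminar, then $h=s^0$ in every instance. Otherwise, for every $\kappa\in(0,1)$, some instance with at most two commodities satisfies (10).*

*(c) The set $\mathcal F^x$ is star-shaped around $x^0$ in every affine instance if and only if the network is cross-free.*

**Proof.** The positive statements follow from Propositions 6 and 7. The negative statements in (a) and (b) follow from Lemma 3 and Proposition 9. If $\mathcal F^x$ is star-shaped around $x^0$, convexity of $s$ gives $h=s^0$. So (a) implies the remaining direction of (c). □

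**Remark 2.** Lemma 8 and Proposition 9 do not use acyclicity. The negative statement in (a) therefore holds for any directed network with an acyclic subnetwork that is not cross-free: close all other links.

## 5. Recognizing a barrier

We use a theorem of Gopalan et al. (2009). Given a 3-CNF formula and two satisfying assignments $\alpha$ and $\omega$, it is PSPACE-complete to decide whether single-variable flips lead from $\alpha$ to $\omega$ through satisfying assignments only.

**Theorem 11.** *For affine instances on acyclic networks, with rational data and OD-dependent bands, deciding whether $h=s^0$ is PSPACE-complete.*

**Proof.** *(Membership.)* We use the branches of Di et al. (2013) and Eikenbroek et al. (2018). For a set $P$ of at most $|E|+|\mathcal K|$ routes, let $X_P$ consist of the link flows that can be routed on $P$ and at which every route in $P$ is acceptable. With node potentials for the shortest travel times, $X_P$ is the projection of a polyhedron of polynomial description size. By Carathéodory's theorem, these finitely many compact convex sets cover $\mathcal F^x$.

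Since $s$ is convex, $h=s^0$ holds if and only if there is a sequence $P_1,\dots,P_N$ with

$$x^0\in X_{P_1},\qquad \min_{X_{P_i}\cap X_{P_{i+1}}}s\le s^0\quad(i<N),\qquad \min_{X_{P_N}}s=v.$$

Computing $x^0$ and testing each condition are convex quadratic programs. The value $v$ can be found in polynomial space by enumerating the sets $P$. The sequence can be guessed one set at a time, so Savitch's theorem gives membership in PSPACE.

*(Construction.)* Take a formula with $n$ variables and $m$ clauses, none containing a literal and its negation. Put

$$\eta=\frac1{100(n+m+1)},\quad T=5n,\quad R_0=2T,\quad R_1=nR_0+T,\quad R_2=R_1+nR_0+2T.$$

The network has node-disjoint *main links*, each with latency $x$. Every commodity has its own origin and destination. These are joined to each main link it may use by an access link and an egress link. The two have combined latency $\eta x$ plus an *offset*, which is zero unless specified. The network is acyclic, and each route contains one main link.

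There is a main link for each literal. Each variable has a commodity with demand 1 and band 4, which may use its two literals. The literal that is true under $\alpha$ has offset 2. Let $y_\ell$ be the flow of this commodity on literal $\ell$. An assignment is encoded by setting $y_\ell=0$ for its true literals.

A *heavy link of weight $R$* is a main link that also carries a commodity of demand $R/\eta$ with no other route. A *monitor* is a commodity with demand $\eta$ and band 0. It has a weight $R$, a threshold $\tau$ and a set of literals. It may use its own heavy link of weight $R$, or any of its literals with offset $R/\eta-\tau$. We introduce:

- for each clause, a monitor on its literals, with weight $R_2$ and threshold $1/3$;
- for each literal true under $\omega$, a *target* monitor on that literal, with weight $R_0$ and threshold $1/6$.

Finally, a *budget* commodity has demand $\eta$ and band 4. It may use its own heavy link of weight $R_1$, or a separate main link with offset $R_1/\eta+1$. Let $\phi_0$ be the fraction of it on the heavy link.

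*(Properties.)* The bands of size 4 never bind. Given $(y,\phi_0)$, the monitors' flows minimize a strictly convex Beckmann objective, so they are unique and continuous. Transitions therefore correspond to continuous curves in $(y,\phi_0)$. The total travel time is strictly increasing in $\phi_0$, because the marginal social cost of the heavy link is at least $2R_1/\eta$ and that of its alternative is at most $R_1/\eta+2$.

All monitors together have demand below $1/100$. Comparing route times shows the following.

- A monitor is *off*, meaning that it avoids its heavy link, if one of its literals has $y_\ell\le\tau-1/20$.
- It is *on*, meaning that it uses only its heavy link, if all its literals have $y_\ell\ge\tau+1/20$.

If a fraction $\phi$ of a commodity of demand $\eta$ uses a heavy link of weight $R$, the other users of that link lose $R\phi$ in total. Each variable commodity has total travel time between 0 and 4. The total travel time of each commodity of demand $\eta$ varies by at most $4\eta$. After subtracting a constant from $s$, we therefore have

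$$s=\sum_{\text{heavy links}}R\,\phi+r,\qquad 0\le r\le T. \tag{11}$$

At the Wardrop equilibrium, $y$ encodes $\alpha$, all clause monitors are off, and $\phi_0=1$. Hence $R_1\le s^0\le R_2-T$.

Encoding $\omega$ with $\phi_0=0$ gives $s\le T<R_0$. So in a Best-case BRUE no target monitor is on, and

$$\phi_0=0,\qquad y_\ell<\tfrac16+\tfrac1{20}<\tfrac13-\tfrac1{20}\quad\text{for all literals }\ell\text{ true under }\omega. \tag{12}$$

*(Correctness.)* Suppose that $\alpha$ and $\omega$ are connected. First lower $\phi_0$ to zero, which lowers $s$. Next perform the flips continuously, one at a time. During a flip, each clause has a literal that is true both before and after it, so all clause monitors stay off. Finally, move $y$ linearly from $\omega$ to a Best-case BRUE. The clause monitors stay off by (12). In the last two stages, (11) gives $s\le nR_0+T=R_1\le s^0$. Thus $h=s^0$.

Conversely, suppose that $h=s^0$. Then some transition to a Best-case BRUE has $s<s^0+T\le R_2$ throughout. No clause monitor is ever on, so each clause always has a literal with $y_\ell<1/2$.

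Let $\mathcal A(t)$ be the set of assignments that make all literals with $y_\ell<1/2$ at time $t$ true. It is a nonempty subcube of satisfying assignments. By continuity, $\mathcal A(t')\subseteq\mathcal A(t)$ for $t'$ near $t$. The component of the flip graph that contains $\mathcal A(t)$ is therefore locally constant in $t$, and hence constant. Since $\mathcal A(0)=\{\alpha\}$ and $\mathcal A(1)=\{\omega\}$, the two assignments are connected. □

## 6. Illustrative example

The steep latencies of Section 4.2 serve to make the barrier nearly as high as the worst case. Barriers also occur when all slopes equal one.

Take the six-link network of Eikenbroek et al. (2018, Fig. 1). The first OD pair has routes $\{a,c,e\}$ and $\{b,e\}$. The second has routes $\{d,c,e\}$ and $\{f\}$. Link $c$ lies in two different nontrivial blocks, so (C2) fails.

Give link $f$ latency $x+143$ and all other links latency $x$. Let both demands be 32 and both bands 14. Write $y$ for the flow on $\{a,c,e\}$ and $z$ for the flow on $\{f\}$. The travel times of these routes exceed those of their alternatives by $3y-z$ and $15+4z-y$, respectively. The total travel time is

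$$s=7168-113z+3y^2-2yz+4z^2.$$

The Wardrop equilibrium is $(y,z)=(0,0)$, with trip times 96 and 128 and $s^0=7168$.

On the line $z=0$ we have $s=7168+3y^2$. A BRUE with $z>0$ must satisfy

$$y\ge1+4z,\qquad 3y-z\le14.$$

Under these two constraints, $s$ is minimal at $(5,1)$, where the multipliers are $317/11$ and $3/11$. This point is a BRUE, so $v=7124$.

A transition to $(5,1)$ must leave the line $z=0$ at a point with $y\ge1$, where $s\ge7171$. The polygonal curve through $(0,0)$, $(1,0)$ and $(5,1)$ attains this bound. Hence

$$v=7124<s^0=7168<h=7171.$$

The authority must first congest link $c$ in order to make route $\{f\}$ acceptable. If it rules out every temporary loss, it cannot leave the Wardrop equilibrium at all.

## 7. Conclusion

The Best-case BRUE can always be reached gradually from the Wardrop equilibrium, but the transition may have a cost. For acyclic networks with affine latencies, and for acyclic single-OD networks with convex latencies and heterogeneous bands, the topology allows only two possibilities. Either no temporary loss is ever needed, or there are instances that require almost the entire worst-case loss. The Worst-case BRUE thus matters even to an authority whose acceptable advice is always followed.

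Some cases remain open. For networks with cycles we have only the sufficient condition for barriers in Remark 2. For convex latencies, we have not classified the cross-free networks with several OD pairs. Nor have we classified the cross-free, non-laminar networks with one OD pair when all travelers share one band.
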